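# Solving Multi-Linear Systems with Nonsingular $\mathcal M$-Tensors over $\mathbb C$ for Every Real Right-Hand Side

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal A$ be a nonsingular $\mathcal M$-tensor of order $m$ and dimension $n$. The equation $\mathcal Ax^{m-1}=b$ has a unique positive solution when $b>0$. For other real $b$ it may have several nonnegative solutions, or no real solution at all. We show that every real $b$ has a distinguished complex solution. It depends continuously on $b$, and it is the largest nonnegative solution whenever a nonnegative solution exists.

A Newton-type method computes this solution with relative backward error $\varepsilon$ in $O(\log(\kappa/\varepsilon))$ steps in exact arithmetic, where $\kappa$ is a condition number of $\mathcal A$. The method needs no initial guess, and each step solves one diagonally dominant linear system. The implied constant is independent of $n$, $m$, $\mathcal A$ and $b$.

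The bound follows from a general theorem. For every holomorphic self-map of the unit polydisc, in any dimension, a point with fixed-point residual at most $\varepsilon$ in the maximum norm can be found from $O(\log(1/\varepsilon))$ evaluations of the map and its Jacobian.

## 1 Introduction

### 1.1 $\mathcal M$-Tensors

Let $\mathcal A$ be a real tensor of order $m\ge2$ and dimension $n$, and put $d=m-1$. We write
$$(\mathcal Ax^{d})_i=\sum_{i_2,\dots,i_m}a_{ii_2\dots i_m}x_{i_2}\cdots x_{i_m},\qquad x^{[\alpha]}=(x_1^\alpha,\dots,x_n^\alpha)^\top .$$
Moduli and inequalities are entrywise, $\|\cdot\|$ is the maximum norm, and $\mathbf 1$ is the vector of ones.

A tensor with no positive entry off the diagonal is a *$\mathcal Z$-tensor*. It is a *nonsingular $\mathcal M$-tensor* if $\mathcal A=s\mathcal I-\mathcal B$, where $\mathcal B\ge0$ and $s$ exceeds the spectral radius of $\mathcal B$ [4, 17]. A $\mathcal Z$-tensor has this property exactly when $\mathcal Av^d>0$ for some $v>0$ [4].

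### 1.2 Multi-Linear Equations

We study the equation
$$\mathcal Ax^{d}=b. \tag{1}$$
Ding and Wei [5] proved that if $\mathcal A$ is a nonsingular $\mathcal M$-tensor and $b>0$, then (1) has exactly one positive solution $\mathcal A_{++}^{-1}b$. We use the condition number
$$\kappa=s\,\|\mathcal A_{++}^{-1}\mathbf 1\|^{d}\ge1,$$
which equals $s\|A^{-1}\|_\infty$ for a matrix.

An M-matrix can be inverted on every right-hand side, but the tensor theory depends on the sign of $b$. For odd $m$ and $b<0$ there is no real solution. For even $m$, Brouwer's theorem gives a real solution, without singling one out or computing it [5].

Later work has concentrated on nonnegative solutions. It includes a homotopy method for $b>0$ [8], globally and quadratically convergent Newton methods [14], and iterations for the extremal solutions when $b\ge0$ [7]. Li, Guan and Wang [13] characterized the existence of a nonnegative solution and gave a monotone, linearly convergent method from a suitable starting point. These are asymptotic convergence results. Complex solutions are known to exist for all $b$ [10]. The average and smoothed bounds for general complex homotopy methods [3] concern random inputs and grow with the dimension.

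### 1.3 Main Results

Let $\mathbb H$ be the open upper half-plane and $\mathbb D$ the open unit disc, and let
$$\Sigma=\{\zeta\neq0:\ 0<\arg\zeta<\pi/d\}.$$

**Theorem 1.** *For a $\mathcal Z$-tensor $\mathcal A$, the following are equivalent:*

1. *$\mathcal A$ is a nonsingular $\mathcal M$-tensor;*
2. *for every $b\in\mathbb H^n$, equation (1) has exactly one solution $X(b)$ in $\Sigma^n$;*
3. *for some $b\in\mathbb H^n$, equation (1) has a solution in $\Sigma^n$.*

*In this case $X$ is holomorphic on $\mathbb H^n$ and extends continuously to $\overline{\mathbb H}^n\supset\mathbb R^n$, where it still solves (1). If $b$ is real and $\mathcal Au^d\le b$ for some $u\ge0$, then $X(b)$ is real and $X(b)\ge u$.*

We call $X(b)$ the *principal solution*. The map $X$ is a continuous right inverse of $x\mapsto\mathcal Ax^d$ on all of $\mathbb R^n$, and it extends $\mathcal A_{++}^{-1}$.

All $O(\cdot)$ constants below are absolute. Computations are in exact complex arithmetic with root extraction. A *step* consists of one evaluation of a map and its Jacobian, and one strictly diagonally dominant $n\times n$ linear solve.

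**Theorem 2.** *Let $\mathcal A$ be a nonsingular $\mathcal M$-tensor, let $b\in\mathbb R^n\setminus\{0\}$, and let $0<\varepsilon\le\frac12$. After $O(\log(\kappa/\varepsilon))$ steps, Algorithm 2 returns $x=X(\tilde b)$ for some $\tilde b\in\mathbb H^n$ with $\|\tilde b-b\|\le2\varepsilon\|b\|$.*

The algorithm needs neither $\kappa$ nor a feasible point. The bound also holds when $X(b)$ is a multiple solution or has zero entries.

Theorem 2 follows from a result that does not involve tensors. The pseudo-hyperbolic metric is $|a-a'|/|1-\bar aa'|$ on $\mathbb D$ and $|a-a'|/|\bar a-a'|$ on $\mathbb H$. On products, $\operatorname{dist}$ denotes its maximum over the coordinates.

**Theorem 3.** *Let $S:\mathbb D^n\to\mathbb D^n$ be holomorphic, let $0<\delta\le\frac18$, and put $t_*=(1-\delta)/(1+\delta)$. After $O(\log(1/\delta))$ steps, Algorithm 1 returns a point $w$ with $\operatorname{dist}(w,w_*)\le\delta$, where $w_*=t_*S(w_*)$. In particular, $\|S(w)-w\|\le6\delta$.*

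No bound on the second derivatives of $S$, or on an inverse Jacobian, is assumed.

Several of our ideas come from elsewhere. The uniqueness argument is that of Earle and Hamilton [6]. Selecting a solution by the sign of its imaginary part is standard for the Dyson equations of random matrix theory [1, 9]. The use of a Newton decrement follows Nesterov and Nemirovskii [15]. The energy estimate and the comparison of norms in Section 3.2 are modeled on the theory of BMO martingales [11]. The main new ingredient is the dimension-free second-order Schwarz lemma of Section 3.1, which makes such estimates available for every holomorphic self-map of the polydisc.

## 2 Existence and Uniqueness of Principal Solutions

### 2.1 A Fixed-Point Equation

Write a $\mathcal Z$-tensor as $s\mathcal I-\mathcal B$ with $s>0$ and $\mathcal B\ge0$. Dividing (1) by $s$, we assume from now on that $s=1$. This does not change $\kappa$. With principal roots, put
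$$f(y)=\mathcal B\big(y^{[1/d]}\big)^{d}.$$
The substitution $y=x^{[d]}$ maps $\overline\Sigma^n$ homeomorphically onto $\overline{\mathbb H}^n$ and turns (1) into
$$y=f(y)+b. \tag{2}$$

The map $f$ is holomorphic on $(\mathbb C\setminus(-\infty,0])^n$ and continuous on $\overline{\mathbb H}^n$. On $\mathbb R^n_+$ it is increasing and homogeneous of degree one, and $|f(y)|\le f(|y|)$ for all $y$.

Each $f_i$ is a nonnegative combination of monomials $\prod_j y_j^{\alpha_j}$ with $\alpha_j\ge0$ and $\sum_j\alpha_j=1$. For $\theta_j\in[0,\pi]$,
$$\sin\Big(\sum_j\alpha_j\theta_j\Big)\ge\sum_j\alpha_j\sin\theta_j\ge\prod_j(\sin\theta_j)^{\alpha_j}.$$
The same holds for the cosine on $[-\pi/2,\pi/2]$. Hence
$$\operatorname{Im}f(y)\ge f(\operatorname{Im}y)\ \text{ if }\operatorname{Im}y\ge0,\qquad \operatorname{Re}f(y)\ge f(\operatorname{Re}y)\ \text{ if }\operatorname{Re}y\ge0. \tag{3}$$

If $\mathcal A$ is a nonsingular $\mathcal M$-tensor, put $v=(\mathcal A_{++}^{-1}\mathbf 1)^{[d]}$. Then $v=f(v)+\mathbf 1$ and $\|v\|=\kappa$. For $u\ge0$ and $\beta\ge0$,
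$$u\le f(u)+\beta\mathbf 1\quad\Longrightarrow\quad u\le\beta v. \tag{4}$$
Indeed, if $t=\max_j u_j/v_j$ is attained at $i$, then $tv_i\le t(v_i-1)+\beta$.

### 2.2 A Fixed-Point Lemma

We use two standard forms of the Schwarz–Pick lemma (see [12, 16]). Holomorphic maps between products of discs or half-planes do not increase $\operatorname{dist}$. For holomorphic $g:\mathbb D^n\to\mathbb D$ and $h:\mathbb H^n\to\mathbb H$,
$$\sum_j|\partial_jg(w)|(1-|w_j|^2)\le1-|g(w)|^2,\qquad \sum_j|\partial_jh(y)|\operatorname{Im}y_j\le\operatorname{Im}h(y). \tag{5}$$

**Lemma 4.** *A holomorphic map $T:\mathbb H^n\to\mathbb H^n$ with $\operatorname{Im}T\ge\eta\mathbf 1$ for some $\eta>0$ has at most one fixed point.*

*Proof.* The map $T-\frac{\mathrm i\eta}2\mathbf 1$ sends $\mathbb H^n$ into itself, so it does not increase distances. Translation by $\frac{\mathrm i\eta}2\mathbf 1$ strictly decreases every positive distance. ∎

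By an affine change of variables, the lemma applies to any product of half-planes.

### 2.3 Proof of Theorem 1

Clearly 2 implies 3. If 3 holds, then (2) and (3) give $\operatorname{Im}y>f(\operatorname{Im}y)$. Thus the positive vector $u=(\operatorname{Im}y)^{[1/d]}$ satisfies $\mathcal Au^d>0$, and 1 follows. We now assume 1.

*Existence and uniqueness.* Let $b\in\mathbb H^n$ and $\beta\ge\|b\|$. The map $y\mapsto f(y)+b$ sends the compact convex set
$$\Omega_\beta=\{y:\ \operatorname{Im}y\ge0,\ |y|\le\beta v\}$$
into itself. Brouwer's theorem gives a fixed point $Y(b)$. It lies in $\mathbb H^n$, and by Lemma 4 it is the only fixed point there. This proves 2, with $X=Y^{[1/d]}$.

At $y=Y(b)$, apply (5) to $f_i+\frac{\mathrm i}2\operatorname{Im}b_i$. This gives
$$\sum_j|\partial_jf_i(y)|\operatorname{Im}y_j<\operatorname{Im}y_i .$$
So $I-f'(y)$ is invertible. By the inverse function theorem and uniqueness, $Y$ is holomorphic.

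*Real right-hand sides.* Let $b_0\in\overline{\mathbb H}^n$. By (4), every complex solution of $\mathcal Ax^d=b_0$ satisfies $|x|^{[d]}\le\|b_0\|v$. The solution set is therefore a bounded algebraic subset of $\mathbb C^n$, and so it is finite.

The closures of the sets
$$X\big(\{b\in\mathbb H^n:\|b-b_0\|<1/k\}\big),\qquad k=1,2,\dots,$$
are nested, nonempty, compact and connected. Their intersection is nonempty and connected, and it consists of solutions of $\mathcal Ax^d=b_0$. Hence it is a single point. Thus $X$ has a limit at every $b_0$, and these limits define a continuous extension.

*Nonnegative solutions.* Let $b$ be real and $\mathcal Au^d\le b$ with $u\ge0$. Put $a=u^{[d]}$, so that $a\le f(a)+b$.

Take $t$ with $\operatorname{Re}t\ge0$ and $\operatorname{Im}t>0$. For large $\beta$, the set $\Omega_\beta\cap\{\operatorname{Re}y\ge a\}$ is nonempty. By (3), the map $T_t(y)=f(y)+b+t\mathbf 1$ preserves it. Brouwer's theorem and uniqueness give $\operatorname{Re}Y(b+t\mathbf 1)\ge a$. By continuity, this also holds for real $t\ge0$.

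Now let $t>0$. The map $T_t$ sends $\{\operatorname{Re}y\ge a\}$ into $\{\operatorname{Re}y\ge a+t\mathbf 1\}$. So $Y(b+t\mathbf 1)$ is a fixed point in $\{\operatorname{Re}y>a\}$, and by Lemma 4 it is the only one. On that domain $T_t$ commutes with complex conjugation, so this fixed point is real. Letting $t\downarrow0$ shows that $Y(b)$ is real and $Y(b)\ge a$. ∎

### 2.4 A Toy Example

Consider
$$x_1^2=1,\qquad x_2^2-x_1x_2=\beta .$$
The principal solution is $x_1=1$, $x_2=\frac12(1+\sqrt{1+4\beta})$. For $\beta>0$ it is the unique positive solution. For $-\frac14<\beta\le0$ it is the larger of two nonnegative solutions. At $\beta=-\frac14$ it is a double solution. For $\beta<-\frac14$ there is no real solution, and $x_2$ moves into the open first quadrant.

### 2.5 Non-Homogeneous Left-Hand Side

Ding and Wei also consider
$$\mathcal Ax^{m-1}-\mathcal B_{m-1}x^{m-2}-\dots-\mathcal B_2x=b,$$
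where $\mathcal A$ is a nonsingular $\mathcal M$-tensor and all $\mathcal B_p\ge0$. Homogenize with a new variable $x_0$ and add the equation $x_0^d=1$. The enlarged tensor is a $\mathcal Z$-tensor, and it maps $(t,\mathcal A_{++}^{-1}\mathbf 1)$ to a positive vector for small $t>0$. It is therefore a nonsingular $\mathcal M$-tensor, and its principal solution has $x_0=1$. Theorems 1 and 2 apply to the enlarged system.

## 3 The Newton Method

### 3.1 A Second-Order Schwarz Lemma

For $c,z\in\mathbb C^n$, write $c\cdot z=\sum_jc_jz_j$. If $\nu=1-\sum_j|c_j|\ge0$, define
$$Q_c(z)=\sum_j|c_j||z_j|^2-|c\cdot z|^2+\nu\|z\|^2 .$$
By the Cauchy–Schwarz inequality, the first two terms form a positive semidefinite Hermitian form. Consequently
$$\nu\|z\|^2\le Q_c(z)\le\|z\|^2,\qquad Q_c(z+h)\le2Q_c(z)+2Q_c(h).$$

The usual bound for the Taylor remainder of a bounded holomorphic function is $O(\|z\|^2)$. We need the smaller quantity $Q_c(z)$, because it telescopes when the inverse Jacobian is applied.

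**Lemma 5.** *Let $g:\mathbb D^n\to\mathbb D$ be holomorphic, with $g(0)=0$ and $c=\nabla g(0)$. Then*
$$|g(z)-c\cdot z|\le32\,Q_c(z)\qquad\text{for }\|z\|\le\tfrac14 .$$

*Proof.* By (5), $\nu\ge0$. After rotating the coordinates we may assume $c\ge0$. Expand $g=\sum_{k\ge1}g_k$ into homogeneous polynomials.

Suppose $|\zeta_j|=1$ for all $j$. The function $t\mapsto g(t\zeta)/t$ is bounded by $1$ on $\mathbb D$. For any function $\sum_k a_kt^k$ with this bound, Wiener's inequality [2] states that $|a_k|\le1-|a_0|^2$ for $k\ge1$. Hence, for $k\ge2$,
$$|g_k(\zeta)|\le1-|c\cdot\zeta|^2\le2\nu+\tfrac12\sum_{j,l}c_jc_l|\zeta_j-\zeta_l|^2 .$$
The second inequality uses the identity
$$\tfrac12\sum_{j,l}c_jc_l|\zeta_j-\zeta_l|^2=(1-\nu)\sum_jc_j|\zeta_j|^2-|c\cdot\zeta|^2,$$
which holds for every vector.

Now let $\|z\|=\frac12$ and put $\zeta_j(t)=(z_j+t)/(1+\bar z_jt)$. Then $\zeta(0)=z$, and $|\zeta_j(t)|=1$ when $|t|=1$. For such $t$, both Wirtinger derivatives of $a\mapsto(a+t)/(1+\bar at)$ have modulus at most $2$ on $|a|\le\frac12$. Therefore $|\zeta_j(t)-\zeta_l(t)|\le4|z_j-z_l|$.

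The maximum principle for $t\mapsto g_k(\zeta(t))$ now gives
$$|g_k(z)|\le2\nu+16\Big(\sum_jc_j|z_j|^2-|c\cdot z|^2\Big)\le16\,Q_c(z).$$
By homogeneity, $|g_k(z)|\le16(2\|z\|)^{k-2}Q_c(z)$ for all $z$. Summing over $k\ge2$ proves the lemma. ∎

The same quantity controls how the moduli of the derivatives change.

**Lemma 6.** *Let $g$ and $c$ be as in Lemma 5, let $\|z\|\le\frac18$, and put*
$$k_j=|\partial_jg(z)|\,\frac{1-|z_j|^2}{1-|g(z)|^2}.$$
*For every real $u$ with $\|u\|\le1$,*
$$\Big|\sum_j(k_j-|c_j|)u_j\Big|\le2^{15}\big(Q_c(z)+Q_{|c|}(u)\big).$$

*Proof.* Rotate the coordinates of $z$ so that $c\ge0$, and write $Q=Q_c$. We may assume $u\ne0$. Put $a=\nabla g(z)$ and $e=a-c$. Cauchy's estimate, applied to the remainder in Lemma 5, gives
$$|e\cdot h|\le64\big(\sigma^{-1}Q(z)+\sigma Q(h)\big)\qquad\text{if }\sigma>0,\ \sigma\|h\|\le\tfrac18 . \tag{6}$$

We first control the phases of the $a_j$. Choose $|\omega_j|=1$ with $a_j\omega_j=|a_j|$, and put $h_j=\omega_j-1$. Then $\operatorname{Re}h_j=-\frac12|h_j|^2$, so
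$$\Delta:=\sum_j(|a_j|-\operatorname{Re}a_j)=-\tfrac12\sum_jc_j|h_j|^2+\operatorname{Re}(e\cdot h).$$
We have $Q(h)\le\sum_jc_j|h_j|^2+4\nu$. Using (6) with $\sigma=\|u\|/128$, we obtain
$$\|u\|\Delta\le2^{13}Q(z)+2\nu\|u\|^2\le2^{13}Q(z)+2Q(u). \tag{7}$$

Next write $k_j=|a_j|(1+\theta_j)$, where
$$\theta_j=\frac{|g(z)|^2-|z_j|^2}{1-|g(z)|^2}.$$
Since $|g(z)|\le\|z\|\le\frac18$, we have $\|\theta\|\le\|z\|$ and $|\theta_j|\le|g(z)-z_j|$. Also $\sum_jc_j|h_j-c\cdot h|^2\le Q(h)$ for every vector $h$. Together with Lemma 5 and $Q(z)\le\frac1{64}$, these facts give
$$\sum_jc_j\theta_j^2\le2\big(32Q(z)\big)^2+2Q(z)\le34Q(z).$$
Moreover,
$$(1-|g(z)|^2)\,c\cdot\theta=\big(|g(z)|^2-|c\cdot z|^2\big)-\Big(\sum_jc_j|z_j|^2-|c\cdot z|^2+\nu|g(z)|^2\Big).$$
The two brackets have moduli at most $8Q(z)$ and $Q(z)$. Hence $|c\cdot\theta|\le10Q(z)$.

Put $\tilde u_j=(1+\theta_j)u_j$. Then $\|\tilde u\|\le2\|u\|$ and $Q(\tilde u-u)\le35Q(z)$, so $Q(\tilde u)\le70Q(z)+2Q(u)$. Furthermore,
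$$|c\cdot(\tilde u-u)|\le\Big|\sum_jc_j\theta_j(u_j-c\cdot u)\Big|+|c\cdot\theta|\le27Q(z)+Q(u).$$

Finally,
$$\sum_j(k_j-c_j)u_j=\sum_j(|a_j|-\operatorname{Re}a_j)\tilde u_j+\operatorname{Re}(e\cdot\tilde u)+c\cdot(\tilde u-u).$$
By (7), the first term has modulus at most $2^{14}Q(z)+4Q(u)$. By (6) with $\sigma=\frac1{16}$, the second has modulus at most $1304Q(z)+8Q(u)$. Adding the three bounds proves the lemma. ∎

### 3.2 Convergence of the Newton Iteration

Let $S:\mathbb D^n\to\mathbb D^n$ be holomorphic, let $0\le t<1$, and put $T=tS$. For $a\in\mathbb D^n$, let $\phi_a$ be the automorphism of $\mathbb D^n$ with coordinates $(z_j+a_j)/(1+\bar a_jz_j)$. Its inverse is $\phi_{-a}$.

At a point $w\in\mathbb D^n$, define
$$p=T(w),\qquad r=\phi_{-w}(p),\qquad g=\phi_{-r}\circ\phi_{-w}\circ T\circ\phi_w,\qquad C=g'(0).$$
Then $g(0)=0$, and explicitly
$$r_i=\frac{p_i-w_i}{1-\bar w_ip_i},\qquad C_{ij}=\frac{1-w_i\bar p_i}{1-\bar w_ip_i}\cdot\frac{1-|w_j|^2}{1-|p_i|^2}\,\partial_jT_i(w).$$

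The point $\phi_w(z)$ is fixed by $T$ exactly when $z=\phi_r(g(z))$. Replacing the right-hand side by $r+Cz$ gives our *Newton step*:
$$(I-C)z=r,\qquad w^+=\phi_w(z). \tag{8}$$

Put $K=|C|$, $\nu=\mathbf 1-K\mathbf 1$ and $\sigma_i=|S_i(w)|$. Applying (5) to $S_i$ gives
$$\nu_i\ge1-\frac{t(1-\sigma_i^2)}{1-t^2\sigma_i^2}\ge\frac{1-t}{1-t^2\sigma_i^2}>0. \tag{9}$$
Thus $I-C$ is strictly diagonally dominant. Also $G=(I-K)^{-1}\ge I$ entrywise, and $G\nu=\mathbf 1$. Define a norm and the *decrement* by
$$\|q\|_*=\big\|\,G|q|\,\big\|,\qquad\lambda_t(w)=\|r\|_* .$$
Let $Q_C(z)$ be the vector whose $i$th entry is $Q_c(z)$, where $c$ is the $i$th row of $C$.

**Lemma 7.** *If $(I-C)z=q$, then $\|z\|\le\|q\|_*$ and $\|Q_C(z)\|_*\le3\|q\|_*^2$. The same holds with $K$ in place of $C$.*

*Proof.* From $|z|\le K|z|+|q|$ we get $|z|\le G|q|$, which is the first claim. Next,
$$|Cz|^{[2]}=|z-q|^{[2]}\ge|z|^{[2]}-2\|z\|\,|q|.$$
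Therefore
$$0\le Q_C(z)\le-(I-K)|z|^{[2]}+2\|z\|\,|q|+\|z\|^2\nu .$$
Multiplying by $G$ gives $GQ_C(z)\le(2\|z\|\|q\|_*+\|z\|^2)\mathbf 1$. The argument used only $|C|=K$, so it also applies to $K$. ∎

**Proposition 8.** *If $\lambda=\lambda_t(w)\le2^{-19}$, then the step (8) is well defined, and*
$$\operatorname{dist}(w,w^+)\le\lambda,\qquad\lambda_t(w^+)\le2^8\lambda^2 .$$

*Proof.* We may assume $\lambda>0$. By Lemma 7, $\operatorname{dist}(w,w^+)=\|z\|\le\lambda$. Also $\|r\|\le\lambda$ and $\|g(z)\|\le\lambda$. Let $r^+$ and $K^+$ be the quantities at $w^+$. The norm $\|\cdot\|_*$ will always refer to $w$.

We first bound the new residual in the old norm. We have
$$|\phi_r(g(z))_i-g_i(z)-r_i|=\frac{|g_i(z)+r_i|\,|r_i|\,|g_i(z)|}{|1+\bar r_ig_i(z)|}\le\lambda|r_i|.$$
Since $z=r+Cz$, Lemma 5 gives
$$|\phi_r(g(z))-z|\le32Q_C(z)+\lambda|r|.$$
By Möbius invariance, $|r_i^+|$ is the pseudo-hyperbolic distance between $z_i$ and $\phi_r(g(z))_i$. This is at most $(1-\lambda)^{-1}$ times their Euclidean distance. Lemma 7 now yields
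$$\|r^+\|_*\le\frac{97\lambda^2}{1-\lambda}\le2^7\lambda^2 . \tag{10}$$

We now pass to the new norm. Put $u=(I-K^+)^{-1}|r^+|$, so that $\lambda_t(w^+)=\|u\|$. Then
$$(I-K)u=|r^+|+(K^+-K)u. \tag{11}$$
Let $N=\|(I-K)u\|_*$. Lemma 7 gives $\|u\|\le N$, so we may assume $N>0$.

By Möbius invariance again,
$$K^+_{ij}=|\partial_jg_i(z)|\,\frac{1-|z_j|^2}{1-|g_i(z)|^2}.$$
Apply Lemma 6 to each row, with the vector $\lambda u/N$, and then apply Lemma 7:
$$\frac\lambda N\|(K^+-K)u\|_*\le2^{15}\big(\|Q_C(z)\|_*+\|Q_K(\lambda u/N)\|_*\big)\le6\cdot2^{15}\lambda^2 .$$
Since $\lambda\le2^{-19}$, this gives $\|(K^+-K)u\|_*\le N/2$. By (10) and (11), $N\le2^8\lambda^2$. ∎

### 3.3 Following the Fixed Point

**Lemma 9.** *Let $0<\tau<\frac12$ and $t\le t'\le t+\tau(1-t)$. For every $w\in\mathbb D^n$,*
$$\lambda_{t'}(w)\le\frac{\lambda_t(w)+2\tau}{1-2\tau}.$$

*Proof.* Let $r'$ and $K'$ belong to $t'S$ at $w$. By the triangle inequality and (9),
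$$|r_i'|-|r_i|\le\frac{(t'-t)\sigma_i}{1-tt'\sigma_i^2}\le\frac{2(t'-t)}{1-t^2\sigma_i^2}\le2\tau\nu_i .$$
By (5) and (9),
$$\sum_j|K'_{ij}-K_{ij}|\le\frac{(1-\sigma_i^2)(t'-t)(1+tt'\sigma_i^2)}{(1-t^2\sigma_i^2)(1-t'^2\sigma_i^2)}\le2\tau\nu_i .$$
For $u=(I-K')^{-1}|r'|$, it follows that
$$(I-K)u\le|r|+2\tau(1+\|u\|)\nu .$$
Multiplying by $G$ gives $\|u\|\le\lambda_t(w)+2\tau(1+\|u\|)$. ∎

**Algorithm 1 (Newton Continuation).** Given $S$ and $\delta$, put $\tau=2^{-22}$ and $t_*=(1-\delta)/(1+\delta)$.

1. Set $t=0$ and $w=0$.
2. While $t<t_*$, take one step (8) for $tS$, and then replace $t$ by $\min\{t_*,\,t+\tau(1-t)\}$.
3. Take $\lceil\log_2\log_2(1/\delta)\rceil$ further steps for $t_*S$, and return $w$.

*Proof of Theorem 3.* Initially $\lambda_0(0)=0$. Suppose $\lambda_t(w)\le8\tau=2^{-19}$. By Proposition 8, one step reduces the decrement to at most $2\tau$. By Lemma 9, the update of $t$ raises it to at most $4\tau/(1-2\tau)\le8\tau$. So the bound $\lambda_t(w)\le2^{-19}$ persists. Until the last pass, $1-t$ is multiplied by $1-\tau$ each time, so the loop has $O(\log(1/\delta))$ passes.

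Suppose the steps for $t_*S$ were continued indefinitely, giving points $w_j$ with decrements $\lambda_j$. By Proposition 8,
$$2^8\lambda_j\le(2^{-11})^{2^j},\qquad\operatorname{dist}(w_j,w_{j+1})\le\lambda_j .$$
Hence $w_j$ converges to some $w_*\in\mathbb D^n$, and $\operatorname{dist}(w_j,w_*)\le2\lambda_j\le2^{-2^j}$. Since $\operatorname{dist}(w_j,t_*S(w_j))\le\lambda_j$, the limit is a fixed point of $t_*S$.

The output therefore satisfies $\operatorname{dist}(w,w_*)\le\delta$, and so $\operatorname{dist}(w,t_*S(w))\le2\delta$. Finally, $\|S(w)-w\|\le(1-t_*)+4\delta\le6\delta$. ∎

## 4 Computing the Principal Solution

### 4.1 The Algorithm

By uniqueness, $X(\alpha b)=\alpha^{1/d}X(b)$ for $\alpha>0$. For Theorem 2 we may therefore scale to $s=1$ and $\|b\|=1$. The analysis uses only $\|b\|\le1$. Let $\gamma:\mathbb H^n\to\mathbb D^n$ be the Cayley map, with coordinates $(y_j-\mathrm i)/(y_j+\mathrm i)$.

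**Algorithm 2 (Principal Solution).** Put
$$T(y)=f(y)+b+\mathrm i\varepsilon\mathbf 1,\qquad S=\gamma\circ T\circ\gamma^{-1}.$$
For $k=2,3,\dots$:

1. Run Algorithm 1 with $\delta=2^{-2^k}$, and put $y=\gamma^{-1}(w)$.
2. If $\|y-T(y)\|\le\varepsilon^2$, return $x=y^{[1/d]}$.

A step needs $n$ roots, the vector $\mathcal Bx^d$ and its Jacobian. Off the diagonal, the linear system has the sparsity of that Jacobian. For banded tensors of fixed order and bandwidth, a step costs $O(n)$ operations, with a constant depending on these two parameters.

*Proof of Theorem 2.* By (3), $S$ is a holomorphic self-map of $\mathbb D^n$. Fix $\delta$ and let $w_*$ be as in Theorem 3. Put $y^*=\gamma^{-1}(w_*)$ and $p=T(y^*)$. The relation $\gamma(y^*)=t_*\gamma(p)$ reads
$$y_j^*=\frac{p_j+\mathrm i\delta}{1-\mathrm i\delta p_j}. \tag{12}$$

The denominator has real part $1+\delta\operatorname{Im}p_j\ge1$. Hence $|y^*|\le f(|y^*|)+3\cdot\mathbf 1$, and (4) gives $|y^*|\le3v$. It follows that $\|y^*\|$, $\|f(|y^*|)\|$ and $\|p\|$ are all at most $3\kappa$. By (12),
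$$|y^*_j-p_j|=\delta\,|1+y_j^*p_j|\le10\kappa^2\delta .$$

Since $\operatorname{dist}(y,y^*)\le\delta$, we have $y_j=y_j^*(1+\xi_j)$ with $|\xi_j|\le2\delta/(1-\delta)\le4\delta$. In passing from $y^*$ to $y$, each monomial of $f$ changes by a relative amount of at most $(1-4\delta)^{-1}-1\le8\delta$. Therefore
$$\|y-T(y)\|\le10\kappa^2\delta+48\kappa\delta\le58\kappa^2\delta .$$

The test succeeds at the latest when $\delta\le\varepsilon^2/(58\kappa^2)$. Run $k$ takes $O(2^k)$ steps, so the total is $O(\log(\kappa/\varepsilon))$.

The output lies in $\Sigma^n$, and $\tilde b=\mathcal Ax^d$ satisfies
$$\|\tilde b-b-\mathrm i\varepsilon\mathbf 1\|\le\varepsilon^2. \tag{13}$$
Thus $\tilde b\in\mathbb H^n$ and $\|\tilde b-b\|\le2\varepsilon$. By Theorem 1, $x=X(\tilde b)$. ∎

### 4.2 Forward Error

By continuity of $X$, the output tends to $X(b)$ as $\varepsilon\to0$, for every real $b$. The modulus of continuity can be poor. For example, the system
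$$x_0^2=1,\qquad x_1^2=\beta,\qquad x_{k+1}^2-\tfrac12x_0x_k=0\quad(1\le k<n)$$
has $\kappa\le2$, yet its principal solution for $\beta\ge0$ has $2x_n=(4\beta)^{2^{-n}}$. Forward bounds do hold for strictly feasible right-hand sides and for typical ones.

**Proposition 10.** *Let $\mathcal A$ be a nonsingular $\mathcal M$-tensor with $s=1$, and let $b\in[-1,1]^n$. Let $x$ be the output of Algorithm 2 with $0<\varepsilon\le\frac12$, and put $M=(3\kappa)^{1/d}$.*

1. *If $\mathcal Au^d\le b-\sigma\mathbf 1$ for some $u\ge0$ and $0<\sigma\le1$, then $\|x-X(b)\|\le4M\varepsilon/\sigma$.*
2. *If $b$ is uniformly distributed in $[-1,1]^n$, then $\mathbb E\|x-X(b)\|^2\le8n^2d^nM^2\varepsilon$.*

*Proof.* By (4), $\|X\|\le M$ on right-hand sides of norm at most $3$. Put $e=\tilde b-b-\mathrm i\varepsilon\mathbf 1$. By (13), the map $\zeta\mapsto X(b+\mathrm i\varepsilon\mathbf 1+\zeta e/\varepsilon)$ is holomorphic on $\mathbb D$. The Schwarz lemma at $\zeta=\varepsilon$ gives
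$$\|x-X(b+\mathrm i\varepsilon\mathbf 1)\|\le2M\varepsilon. \tag{14}$$

For part 1, Theorem 1 shows that $X(b+t\mathbf 1)$ is real for $-\sigma<t<\sigma$. By reflection it extends holomorphically to $|t|<\sigma$, with bound $M$. Hence
$$\|X(b+\mathrm i\varepsilon\mathbf 1)-X(b)\|\le2M\varepsilon/\sigma .$$
This follows from the Schwarz lemma if $\varepsilon<\sigma$, and it is trivial otherwise. Now add (14).

For part 2, fix a real vector $b_0$ and an index $j$, and put $\psi(t)=X_j(b_0+t\mathbf 1)$. Suppose $\psi$ is not constant. Each $t\in\mathbb H$ with $\psi(t)=\zeta$ gives a solution $(x,t)$ of
$$\mathcal Ax^d-t\mathbf 1=b_0,\qquad x_j=\zeta.$$
This solution is isolated, because near it the first $n$ equations define the graph of $t\mapsto X(b_0+t\mathbf 1)$. By Bézout's theorem, $\psi$ takes each value at most $d^n$ times in $\mathbb H$.

Let $J$ be the interval of real $t$ for which $b_0+t\mathbf 1\in[-1,1]^n$. The Cauchy–Schwarz inequality and the area formula give
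$$\int_J|\psi(t+\mathrm i\varepsilon)-\psi(t)|^2\,dt\le\varepsilon\int_J\int_0^\varepsilon|\psi'(t+\mathrm i\eta)|^2\,d\eta\,dt\le\pi d^nM^2\varepsilon .$$
The bound is trivial for constant $\psi$.

Sum over $j$ and integrate $b_0$ over the $n$ facets of the cube on which some coordinate equals $-1$. Dividing by $2^n$, we obtain
$$\mathbb E\|X(b+\mathrm i\varepsilon\mathbf 1)-X(b)\|^2\le\tfrac\pi2n^2d^nM^2\varepsilon .$$
With (14), this gives $\mathbb E\|x-X(b)\|^2\le8M^2\varepsilon^2+\pi n^2d^nM^2\varepsilon$, which proves part 2. ∎

Thus a forward error $\eta\le\frac12$ costs $O(\log(\kappa/(\sigma\eta)))$ steps in the first case. A root-mean-square error $\eta$ costs $O(n\log m+\log(\kappa/\eta))$ steps in the second.

## 5 Conclusions

A $\mathcal Z$-tensor is a nonsingular $\mathcal M$-tensor exactly when (1) has a unique solution in $\Sigma^n$ for every $b\in\mathbb H^n$. The boundary values of this solution give a continuous, generally complex, right inverse on all of $\mathbb R^n$. It can be evaluated with relative backward error $\varepsilon$ by $O(\log(\kappa/\varepsilon))$ linear solves, whatever the order, the dimension and the signs of $b$.

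Theorem 3 uses only holomorphy and the geometry of the polydisc. After a Cayley transform it also applies to other fixed-point equations on products of half-planes, such as the finite-dimensional quadratic vector equations of [1].

The constants in Section 3 have not been optimized, and $\tau=2^{-22}$ is far too small for practical use. The decrement is computable, so the increments of $t$ could be chosen adaptively. We have not analyzed such a variant or the effect of rounding errors.
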